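\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\argmax}{\mathop{\rm argmax}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{~~\rule[-1pt]{6pt}{6pt}\bigskip}

\title{Sharp Convergence Rates for the Conditional Gradient Algorithm\\ with Unit Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional gradient algorithm with unit step size, ConGradU, maximizes a convex function over a compact subset of $\reals^n$ and underlies many methods for sparse principal component analysis. Luss and Teboulle proved that its gap tends to zero, and the best known general estimate is that the gap falls below $\eps$ within $O(1/\eps)$ iterations. We extend their theorem to quasiconvex objectives, with $O(\eps^{-(n-1)/2})$ iterations, and show that it fails for every other differentiable objective. For semialgebraic, and more generally definable, data we reduce the count to $O(\eps^{-1/2})$ in every dimension. This needs neither smoothness nor strong convexity, and the constant is uniform over families of problems. For arbitrary convex objectives, the worst case has order $\eps^{-1/2}$ when $n=2$, $1/(\eps\log^2(1/\eps))$ when $n=3$, and $1/\eps$ when $n\ge4$. Each bound is matched by an example.
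\end{abstract}

\section{Introduction}
This paper concerns the problem
$$
(P)\qquad \max\{F(x):\; x\in C\},
$$
where $C\subset\reals^n$ is nonempty and compact, and need not be convex. A basic example is sparse Principal Component Analysis (PCA),
\begin{equation}\label{eq:spca}
\max\{x^TAx:\;\|x\|=1,\ \|x\|_0\le k\},
\end{equation}
in which $A$ is positive semidefinite and $\|x\|_0$ counts the nonzero entries of $x$. Luss and Teboulle \cite{LT} showed that many methods for (\ref{eq:spca}) and its variants are instances of a single scheme, which they named ConGradU:
\begin{equation}\label{eq:alg}
x^0\in C,\qquad y^j=F'(x^j),\qquad x^{j+1}\in\argmax\{\langle x,y^j\rangle:\;x\in C\}.
\end{equation}
Here $F'$ is a gradient or subgradient. Progress is measured by the gap $\gamma_j=\langle x^{j+1}-x^j,y^j\rangle\ge0$, which vanishes exactly when the first-order optimality condition holds at $x^j$.

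The convergence theorem of \cite[Section 3.2]{LT} assumes that $F$ is convex. It states that $F(x^j)$ increases strictly until the algorithm stops, that $\gamma_j\to0$, and that all limit points are stationary if $F$ is continuously differentiable. Its proof rests on the inequality
\begin{equation}\label{eq:old}
\gamma_j\le F(x^{j+1})-F(x^j),
\end{equation}
which gives $\sum_j\gamma_j<\infty$ and hence $\min_{j<T}\gamma_j=O(1/T)$. We improve this theorem in three ways:
\begin{itemize}
\item We weaken convexity to quasiconvexity. Among differentiable objectives, no further weakening is possible.
\item For semialgebraic or definable data, we prove that the \emph{square roots} of the gaps are summable, so that $\min_{j<T}\gamma_j=O(1/T^2)$. This covers every sparse PCA formulation to which ConGradU is applied in \cite{LT}.
\item For arbitrary convex $F$ and compact $C$, we find the exact order of the worst case in each dimension. The classical estimate can be improved if $n\le3$, and it cannot if $n\ge4$.
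\end{itemize}
Table \ref{table:summary} collects the rates. The new upper bounds come from one observation. Each iteration can be represented by a point of the unit sphere, and an iteration with gap $\gamma$ lies at distance at least of order $\sqrt\gamma$ from all points that represent lower objective values. Counting iterations then becomes a question about the geometry of the sphere.

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Model}&\textbf{Bound from (\ref{eq:old})}&\textbf{Exact order}&\textbf{Upper bound}\\ \hline
quasiconvex, $n\ge2$&none&$\eps^{-(n-1)/2}$&Theorem \ref{thm:quasi}\\ \hline
definable (convex or quasiconvex), $n\ge2$&$1/\eps$ if convex&$\eps^{-1/2}$&Theorem \ref{thm:tame}\\ \hline
convex, $n=2$&$1/\eps$&$\eps^{-1/2}$&Theorem \ref{thm:convex}\\ \hline
convex, $n=3$&$1/\eps$&$1/(\eps\log^2(1/\eps))$&Theorem \ref{thm:convex}\\ \hline
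convex, $n\ge4$&$1/\eps$&$1/\eps$&classical\\ \hline
\end{tabular}
\end{center}
\caption{Worst-case number of iterations with relative gap at least $\eps$, as defined in (\ref{eq:count}). The matching lower bounds are in Theorem \ref{thm:lower}.}
\label{table:summary}
\end{table}

\subsection{Literature}
Earlier work can be grouped by what it assumes about $F$ and $C$. For polyhedral $C$, Mangasarian \cite{Mang} proved finite termination. For convex $F$ and compact $C$, the $O(1/T)$ estimate is given by Journ\'ee et al.\ \cite{JNRS}. The same rate appears in Yurtsever and Sra \cite{YS}, who transfer it to the convex-concave procedure, and in the analysis of the nonsmooth difference-of-convex (DC) algorithm in \cite{AKZ}. To our knowledge, it is the best published rate under these hypotheses. Gratton and Toint \cite{GT} recently gave a simple example of slow convergence for the DC algorithm. Its iterates are unbounded, so it does not decide what happens on a compact set. For smooth nonconvex objectives, Lacoste-Julien \cite{LJ} obtained the rate $O(1/\sqrt T)$, using a step size rule in place of the unit step.

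A second group of results uses the Kurdyka--\L ojasiewicz inequality. The closest is that of Akta\c{s} and Kroer \cite{AK}. Under this inequality, they prove that the iterates of ConGradU have finite length when $F$ is strongly convex and has a Lipschitz gradient; see \cite{LHP} for the DC algorithm. Since $\gamma_j\le\langle x^{j+1}-x^j,y^j-y^{j-1}\rangle$, their theorem implies $\sum_j\sqrt{\gamma_j}<\infty$ for each run in that setting. Theorem \ref{thm:tame} dispenses with strong convexity, smoothness and even convexity. It also bounds the sum by one constant for all runs on all problems of a definable family. Unlike \cite{AK}, we do not claim that the whole sequence of iterates converges. For gradient descent on smooth definable functions, a comparable gain over the classical rate is due to Josz \cite{Josz}.

Our tools come from elsewhere. The passage to a surrounding sphere is the device used by Dudley \cite{Dud} and by Bronshtein and Ivanov \cite{BI} to approximate convex bodies by polytopes. The definable case adapts the talweg argument of Kurdyka \cite{Kur}, which was made uniform for gradient curves in \cite{DK} and applied to moving sets in \cite{DD}. The case $n=3$ is a discrete, quantitative relative of the Morse--Sard theorem in the plane \cite{Bates,PZ}, and our slow examples follow the pattern of Whitney's arc of critical points \cite{Whit}.

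\subsection{Outline}
Section \ref{s:models} describes the problem classes. Section \ref{s:alg} proves the separation lemma and the convergence theorem for quasiconvex objectives. Section \ref{s:tools} develops four propositions, from which Section \ref{s:rates} derives the remaining entries of Table \ref{table:summary}. Section \ref{s:pca} applies the results to sparse PCA, and Section \ref{s:end} concludes.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the unit sphere is $S^{n-1}$, and $t_+=\max(t,0)$. The area of a planar set $U$ is $|U|$, and the distance to the empty set is $+\infty$. Throughout, $R>0$ is a number such that $\|x\|\le R$ for all $x\in C$.

\section{Problem Formulations}\label{s:models}
\subsection{The Convex Model}
In the model of \cite{LT}, $F:\reals^n\to\reals$ is convex and $F'(x)$ is any subgradient, so that
\begin{equation}\label{eq:subgrad}
F(v)-F(x)\ge\langle v-x,F'(x)\rangle\qquad\forall x,v\in C.
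\end{equation}

\subsection{Two Further Models}
\noindent{\bf The Quasiconvex Model}\\
Here we require only the following consequence of (\ref{eq:subgrad}):
\begin{equation}\label{eq:Q}
F(v)\le F(x)\ \Longrightarrow\ \langle v-x,F'(x)\rangle\le0\qquad\forall x,v\in C.
\end{equation}
Recall that $F$ is quasiconvex if its sublevel sets are convex. For such $F$, condition (\ref{eq:Q}) holds when $F'(x)$ is any outer normal at $x$ to $\{v:F(v)\le F(x)\}$. If $F$ is differentiable, then $\nabla F(x)$ is such a normal, because $F(v)\le F(x)$ implies $F(x+t(v-x))\le F(x)$ for $t\in[0,1]$.

Condition (\ref{eq:Q}) is our standing assumption. It involves only the values of $F$ on $C$, and it does not require continuity.\\

\noindent{\bf The Definable Model}\\
Fix an o-minimal structure on the real field \cite{vdD,vdDM}. The reader may take ``definable'' to mean ``semialgebraic''. The larger structure $\reals_{\rm an,exp}$ also contains $\exp$, $\log$ and $\arctan$. A family of problems $(F_a,C_a)$, indexed by a finite-dimensional parameter $a$, is \emph{definable} if the set $\{(a,x,F_a(x)):x\in C_a\}$ is definable. A single definable problem is a special case. The selection $F'$ must satisfy (\ref{eq:Q}), but need not be definable.

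We use the following standard facts from \cite{vdD,vdDM}.
\begin{itemize}
\item[(O1)] Anything described by a first-order formula in definable data is definable.
\item[(O2)] A definable function on $\reals\times\reals^n$ is $\mathcal C^1$ outside a closed definable set $E$ of dimension at most $n$. For such a set, only finitely many slices $\{z:(t,z)\in E\}$ have an interior point, and $\{t:(t,z)\in E\}$ is finite for almost every $z$.
\item[(O3)] From each member of a definable family of nonempty sets, one can select a point that depends definably on the parameter.
\item[(O4)] The finite members of a definable family of sets have bounded cardinality. In a definable family of functions of one variable, each domain is, up to finitely many points, a union of a bounded number of open intervals on which the function is $\mathcal C^1$ and monotone (possibly constant).
\end{itemize}

\section{The Conditional Gradient Algorithm}\label{s:alg}
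\subsection{Background}
A \emph{run} of ConGradU is a sequence generated by (\ref{eq:alg}), with any starting point and any choice among maximizers. It stops at the first $j$ with $\gamma_j=0$, and all later gaps are then taken to be zero. Since (\ref{eq:Q}) does not fix the length of $F'(x)$, we also use the scaled gap
$$
\delta_j=\frac{\gamma_j}{R\|y^j\|}\in[0,2]\qquad(\delta_j=0\mbox{ if }\gamma_j=0).
$$
Whenever $L>0$ appears, it is an upper bound on the norms $\|y^j\|$. Such a bound exists if $F$ is convex or $\mathcal C^1$ and $F'$ is a subgradient or the gradient. For $0<\eps\le1/2$, put
\begin{equation}\label{eq:count}
N(\eps)=\#\{j:\gamma_j\ge\eps LR\},\qquad M(\eps)=\#\{j:\delta_j\ge\eps\}.
\end{equation}
Then $N(\eps)\le M(\eps)$, and the stopping test $\gamma_j<\eps LR$ is met at some $j\le N(\eps)$.

In the convex model, (\ref{eq:subgrad}) gives both (\ref{eq:old}) and $F(x^j)-F(x^0)\le\langle x^j-x^0,y^j\rangle\le2LR$. The classical estimate therefore reads
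\begin{equation}\label{eq:classical}
N(\eps)\le2/\eps.
\end{equation}

\subsection{Maximizing a Quasiconvex Function via ConGradU}
Inequality (\ref{eq:old}) is not available under (\ref{eq:Q}), since a large gap may produce an arbitrarily small increase of $F$. We measure progress on the sphere instead. Let
$$
W=\{(x,\theta)\in C\times S^{n-1}:\ \langle 2R\theta-x,\,v-x\rangle\le0\ \ \forall v\in C\}.
$$
If $\gamma_j>0$, follow the ray from $x^{j+1}$ in the direction $y^j$ until it meets the sphere of radius $2R$. This defines $\theta^j\in S^{n-1}$ and $t_j\ge R$ with
$$
2R\theta^j=x^{j+1}+t_j\,y^j/\|y^j\|.
$$
Since $x^{j+1}$ maximizes $\langle\cdot,y^j\rangle$ over $C$, we have $(x^{j+1},\theta^j)\in W$.

\begin{lemma}\label{lem:sep}
Suppose that $\gamma_j>0$. Then,\\
(i) $F(x^{j+1})>F(x^j)$.\\
(ii) $\|\theta^j-\theta\|^2\ge\delta_j$ for all $(x,\theta)\in W$ with $F(x)\le F(x^j)$. In particular, $\|\theta^j-\theta^i\|^2\ge\delta_j$ for $i<j$.\\
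(iii) In the convex model, $\|\theta^j-\theta^i\|^2\ge(\gamma_{i+1}+\cdots+\gamma_j)/(LR)$ for $i<j$.
\end{lemma}
\begin{proof}
Part (i) is the contrapositive of (\ref{eq:Q}) for the points $x^j$ and $x^{j+1}$.

Let $(x,\theta)\in W$, and put $u=y^j/\|y^j\|$, $a=x^{j+1}-x$ and $b=t_ju-(2R\theta-x)$. Then $a+b=2R(\theta^j-\theta)$. We have $\langle a,u\rangle\ge0$ by the choice of $x^{j+1}$, and $\langle a,2R\theta-x\rangle\le0$ by the definition of $W$. Hence $\langle a,b\rangle\ge R\langle a,u\rangle$, and the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ yields
\begin{equation}\label{eq:key}
\|\theta^j-\theta\|^2\ge\frac{\langle x^{j+1}-x,y^j\rangle}{R\|y^j\|}=\frac{\gamma_j+\langle x^j-x,y^j\rangle}{R\|y^j\|}.
\end{equation}
If $F(x)\le F(x^j)$, the last inner product is nonnegative by (\ref{eq:Q}). By (i), this applies to $(x,\theta)=(x^{i+1},\theta^i)$ when $i<j$, which proves (ii).

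In the convex model, (\ref{eq:subgrad}) and (\ref{eq:old}) give
$$
\langle x^j-x^{i+1},y^j\rangle\ge F(x^j)-F(x^{i+1})\ge\gamma_{i+1}+\cdots+\gamma_{j-1},
$$
and (iii) follows from (\ref{eq:key}).
\end{proof}

The next theorem contains the convergence theorem of \cite{LT} as a special case.

\begin{theorem}\label{thm:quasi}
Let $C$ be nonempty and compact, and assume (\ref{eq:Q}). Every run of ConGradU has the following properties.\\
(a) The values $F(x^j)$ increase strictly until the run stops, and
$$
M(\eps)\le2n\,(1+2/\sqrt\eps\,)^{n-1}.
$$
In particular $\delta_j\to0$, and $\gamma_j\to0$ if $\{y^j\}$ is bounded.\\
(b) If $(\bar x,\bar y)$ is the last pair of a finite run, or a limit point of $\{(x^j,y^j)\}$, then
\begin{equation}\label{eq:foc}
\langle v-\bar x,\bar y\rangle\le0\qquad\forall v\in C.
\end{equation}
(c) If $F$ is quasiconvex and $\mathcal C^1$ and $F'=\nabla F$, every limit point $\bar x$ of $\{x^j\}$ is stationary, that is, (\ref{eq:foc}) holds with $\bar y=\nabla F(\bar x)$. In the convex model, every limit point satisfies (\ref{eq:foc}) for some $\bar y\in\partial F(\bar x)$.

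Conversely, if $F:\reals^n\to\reals$ is differentiable and not quasiconvex, there is a segment $C$ on which a run with $F'=\nabla F$ alternates forever between two nonstationary points.
\end{theorem}
\begin{proof}
Monotonicity is Lemma \ref{lem:sep}(i). Put $r=\sqrt\eps/2$. By Lemma \ref{lem:sep}(ii), the open balls of radius $r$ about the points $\theta^j$ with $\delta_j\ge\eps$ are disjoint. They lie in the shell $1-r\le\|z\|\le1+r$, so comparing volumes gives
$$
M(\eps)\,r^n\le(1+r)^n-(1-r)^n\le2nr(1+r)^{n-1}.
$$
This proves (a). For (b), use $\langle v-x^j,y^j\rangle\le\gamma_j=R\delta_j\|y^j\|$, either at the last index or along a convergent subsequence. In both cases of (c), the sequence $\{y^j\}$ is bounded and the gradient or subdifferential has a closed graph, so (b) applies.

If $F$ is not quasiconvex, then for some $a,b\in\reals^n$ and $\tau\in(0,1)$ the function $h(t)=F(a+t(b-a))$ satisfies $h(\tau)>\max\{h(0),h(1)\}$. The mean value theorem gives $\tau_1<\tau<\tau_2$ with $h'(\tau_1)>0>h'(\tau_2)$. On $C=\{a+t(b-a):\tau_1\le t\le\tau_2\}$, the algorithm sends each endpoint to the other with a positive gap.
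\end{proof}

\begin{remark}\rm
(a) The exponent $(n-1)/2$ is that of polytope approximation \cite{Dud,BI}. Kamenev \cite{Kam} obtained it for greedy methods that add one support point at a time, and the count in Theorem \ref{thm:quasi}(a) is of the same kind.

(b) For nonsmooth convex $F$, part (c) is known from DC programming \cite{PL}. The converse statement rests on the classical link between quasiconvex functions and quasimonotone gradients \cite{KS}.
\end{remark}

\section{A Toolbox for Counting Iterations}\label{s:tools}
The first two propositions of this section will replace the volume argument by finer ones. The last two will produce slow runs.

We begin with definable functions. In the sum below, the point $z_j$ is allowed to change from term to term.

\begin{proposition}\label{prop:tame}
Let $f_a:\reals\times\reals^n\to[0,2]$ be a definable family of functions such that each $f_a(t,\cdot)$ is $1$-Lipschitz. There is $\kappa<\infty$ such that
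$$
\sum_{j=0}^{T-1}|f_a(s_{j+1},z_j)-f_a(s_j,z_j)|\le\kappa
$$
for all $a$ and $T$, all $s_0<\cdots<s_T$, and all $z_0,\ldots,z_{T-1}\in S^{n-1}$.
\end{proposition}
\begin{proof}
Let $\Omega_a$ be the open set of points near which $f_a$ is $\mathcal C^1$. Let $X_a$ be the set of $t$ for which $\{z:(t,z)\in\Omega_a\}$ is not dense. By (O1) and (O2), these sets form definable families and $X_a$ is finite. If $t\notin X_a$, then $f_a(\cdot,z)$ is continuous at $t$ for a dense set of $z$, and hence for all $z$ by the Lipschitz property.

Let $B$ be the open ball of radius $2$ about the origin. For $t\notin X_a$ define
$$
v_a(t)=\sup\{|\partial_tf_a(t,z)|:\ z\in B,\ (t,z)\in\Omega_a\}\in[0,\infty].
$$
Suppose that $[s,s']$ does not meet $X_a$. For almost every $z\in B$, the function $f_a(\cdot,z)$ is continuous on $[s,s']$, and $(t,z)\in\Omega_a$ for all but finitely many $t$, by (O2). For these $z$,
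\begin{equation}\label{eq:speed}
|f_a(s',z)-f_a(s,z)|\le\int_s^{s'}v_a(t)\,dt,
\end{equation}
and continuity in $z$ extends this to all $z\in B$.

To bound the integral of $v_a$, let $\mu>0$. By (O3), for $t\notin X_a$ we can choose $\zeta(t)\in B$, definably in $(a,\mu,t)$, such that
$$
(t,\zeta(t))\in\Omega_a,\qquad|\partial_tf_a(t,\zeta(t))|\ge\tfrac12\min\{v_a(t),\mu\}.
$$
Put $h(t)=f_a(t,\zeta(t))$. By (O4), there is an integer $q$, independent of $a$ and $\mu$, with two properties. First, $\#X_a\le q$. Second, up to finitely many points, $\reals\setminus X_a$ is a union of at most $q$ open intervals on which $h,\zeta_1,\ldots,\zeta_n$ are all $\mathcal C^1$ and monotone. On such an interval, the chain rule and $\|\nabla_zf_a\|\le1$ give
$$
|\partial_tf_a(t,\zeta(t))|\le|h'(t)|+\sum_{i=1}^n|\zeta_i'(t)|.
$$
By monotonicity, the right-hand side has integral at most $2+4n$ over the interval. Letting $\mu\to\infty$, we obtain $\int v_a\le q(4+8n)$.

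At most $2q$ of the intervals $[s_j,s_{j+1}]$ meet $X_a$, and each of them contributes at most $2$ to the sum. The remaining terms are bounded by (\ref{eq:speed}). Thus $\kappa=8q(n+1)$ suffices.
\end{proof}

Lemma \ref{lem:sep}(iii) leads to sequences that satisfy
\begin{equation}\label{eq:spread}
\|p_i-p_j\|^2\ge|i-j|\qquad\mbox{for all }i,j.
\end{equation}
Clearly, $T$ such points need a ball whose radius is at least of order $\sqrt T$. In the plane, they need a further factor $\log T$. The proof uses the Sobolev inequality $2\sqrt\pi\,\|\phi\|_{L^2}\le\|\nabla\phi\|_{L^1}$, valid for compactly supported Lipschitz functions on $\reals^2$ \cite{FF}.

\begin{proposition}\label{prop:plane}
Let $m\ge1$, and let $p_0,\ldots,p_{4^m}\in\reals^2$ satisfy (\ref{eq:spread}) and $\|p_i\|\le\rho$. Then $\rho\ge m2^m/512$.
\end{proposition}
\begin{proof}
Let $D(x)=\min_i\|x-p_i\|$. For $1\le k\le m$, divide $[0,4^m]$ into consecutive closed intervals of length $4^k$, called $k$-intervals. For a $k$-interval $I=[a,b]$, define
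$$
w_I(i)=(\min\{i-a,\,b-i\})_+,\qquad\phi_I(x)=\max_i\big(w_I(i)-2\|x-p_i\|^2\big)_+,\qquad U_I=\{\phi_I>0\}.
$$
Thus $U_I$ is the union of the open discs with centers $p_i$ and radii $\sqrt{w_I(i)/2}$. It follows that $D<2^{k-1}$ on $U_I$, and that $U_{I'}\subset U_I$ if $I'\subset I$.

Distinct $k$-intervals $I,I'$ give disjoint sets $U_I,U_{I'}$. Indeed, if $w_I(i)>0$ and $w_{I'}(j)>0$, then
$$
\sqrt{w_I(i)/2}+\sqrt{w_{I'}(j)/2}\le\sqrt{w_I(i)+w_{I'}(j)}\le\sqrt{|i-j|}\le\|p_i-p_j\|.
$$

Next we bound $\nabla\phi_I$. Given $x\in U_I$, let $i$ attain the maximum in $\phi_I(x)$, put $r=\|x-p_i\|$, and let $p_j$ be nearest to $x$. Then
$$
2\big(r^2-D(x)^2\big)\le w_I(i)-w_I(j)\le|i-j|\le\|p_i-p_j\|^2\le(r+D(x))^2,
$$
so $r\le3D(x)$. If $\phi_I$ is differentiable at $x$, its gradient is $-4(x-p_i)$. Hence $\|\nabla\phi_I\|\le12D$ almost everywhere on $U_I$, while $\nabla\phi_I=0$ almost everywhere outside $U_I$.

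Let $\alpha_k$ be the minimum of $2^{-k}|U_I|^{1/2}$ over all $k$-intervals. Take a $k$-interval $I$ with $k\ge2$, and let $I'$ be its second quarter. On $I'$ we have $w_I\ge4^{k-1}+w_{I'}$, so $\phi_I\ge4^{k-1}$ on $U_{I'}$. As $2\sqrt\pi>3$, the Sobolev inequality gives $12\int_{U_I}D\ge3\cdot4^{k-1}|U_{I'}|^{1/2}$. Therefore
\begin{equation}\label{eq:level}
\int_{U_I}2^{-k}D(x)\,dx\ge\frac{4^k\alpha_{k-1}}{32}.
\end{equation}

Now fix an $l$-interval $J$ with $l\ge2$. Sum (\ref{eq:level}) over $k=2,\ldots,l$ and over the $4^{l-k}$ $k$-intervals $I\subset J$. For each $k$, a point $x\in U_J$ belongs to at most one of the sets $U_I$, and only if $2^{-k}D(x)<1/2$. The integrands at $x$ are thus terms of a geometric series whose sum is at most $1$. The left-hand sides therefore add up to at most $|U_J|$, and we obtain
$$
\alpha_l^2\ge\frac{\alpha_1+\cdots+\alpha_{l-1}}{32}.
$$
For a $1$-interval, $U_I$ contains a unit disc, so $\alpha_1\ge\sqrt\pi/2$. Induction now gives $\alpha_l\ge l/128$, since $l(l-1)/(64\cdot128)\ge(l/128)^2$ for $l\ge2$.

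Finally, $2\rho\ge\|p_0-p_{4^m}\|\ge2^m$, so $U_{[0,4^m]}$ lies in a disc of radius $\rho+2^{m-1}\le2\rho$. Hence $2\sqrt\pi\,\rho\ge2^m\alpha_m\ge m2^m/128$.
\end{proof}

The next result shows that the factor $m$ is correct, and that it disappears in three dimensions.

\begin{proposition}\label{prop:path}
There is an absolute constant $c$ with the following property. For $d\in\{2,3\}$ and $m\ge1$, there are points $p_0,\ldots,p_T\in\mathbb Z^d$ with $T\ge2^{dm}$ that satisfy (\ref{eq:spread}), $\|p_{j+1}-p_j\|=1$, and
$$
\|p_j\|\le c\,m2^m\quad(d=2),\qquad\qquad\|p_j\|\le c\,8^{m/2}\quad(d=3).
$$
\end{proposition}
\begin{proof}
A $k$-cube is a product of $d$ sets of the form $\{l2^k,\ldots,(l+1)2^k-1\}$ with $l\in\mathbb Z$. List the grid $\{0,\ldots,2^m-1\}^d$ in the order of a Hilbert curve \cite[Chapter 2]{Sagan}. Consecutive points are then neighbors, and the grid points of each $k$-cube are listed consecutively.

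We stretch this grid. Let $g_k=\lceil2^{dk/2}\rceil$, so that $g_0=1$ and $g_k<g_{k+1}\le3g_k$. Define $\psi(0)=0$ and $\psi(i)=\psi(i-1)+g_k$, where $2^k$ is the largest power of $2$ dividing $i$. Apply $\psi$ to every coordinate, call the resulting points vertices, and join consecutive vertices by edges. This gives a polygonal path $\Gamma$ with axis-parallel edges. Its coordinates lie between $0$ and
$$
\psi(2^m-1)=\sum_{k<m}2^{m-k-1}g_k,
$$
which is $m2^{m-1}$ for $d=2$ and $O(8^{m/2})$ for $d=3$. In the next two paragraphs, distances are measured in $\|\cdot\|_\infty$.

Two vertices at distance less than $g_k$ come from the same $k$-cube. Within a $k$-cube, each edge has length $g_l$ for some $l<k$. An edge of length $g_l$ enters a new $l$-cube, so there are at most $2^{d(k-l)}$ of them. The part of $\Gamma$ within a $k$-cube therefore has length at most $\sum_{l<k}2^{d(k-l)}\cdot2\cdot2^{dl/2}\le4g_k^2$. Given two vertices at distance $r\ge1$, take the least $k$ with $g_k>r$. Then $g_k\le3r$, so the arc between the two vertices has length at most $36r^2$.

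Now let $P,P'$ be points at distance $r\ge0$ on different edges $E,E'$. We claim that $P$ is within distance $r$ of an endpoint of $E$. Suppose not, and let $E$ have length $g_k>2r$ and be parallel to the first axis, say. The first coordinate of $P'$ then lies strictly between the first coordinates of the endpoints of $E$, which are consecutive values of $\psi$. Hence $E'$ is a translate of $E$ by a vector of norm at most $r<g_k$. So $E$ and $E'$ join the same two distinct $k$-cubes. This is impossible, because each cube is listed consecutively. The claim follows, and it applies equally to $P'$ and $E'$.

The case $r=0$ shows that nonconsecutive edges are disjoint. Since they are axis-parallel with integer endpoints, points $P,P'$ on such edges have $r\ge1$. By the two preceding paragraphs, the arc between them has length at most
$$
2r+36(3r)^2\le326\,\|P-P'\|^2.
$$
Dilate $\Gamma$ by the factor $326$, and let $p_0,\ldots,p_T$ be its integer points in order. Then $T\ge326(2^{dm}-1)\ge2^{dm}$, and $|i-j|$ is the arc length between $p_i$ and $p_j$. For points on nonconsecutive edges, the last display gives (\ref{eq:spread}). For points on the same edge or on consecutive edges, $|i-j|=\|p_i-p_j\|_1\le\|p_i-p_j\|^2$ by integrality.
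\end{proof}

Our last tool turns a path in $\reals^{n-1}$ into a run in $\reals^n$. It uses the standard interpolation of values and slopes by a maximum of affine functions, as in Afriat \cite{Afr}.

\begin{proposition}\label{prop:run}
Let $p_0,\ldots,p_T\in\reals^{n-1}$ be distinct, with $\|p_j\|\le\rho$ and $\|p_{j+1}-p_j\|=1$. Let $0<s_0<\cdots<s_T$ satisfy
\begin{equation}\label{eq:weights}
\sum_{l=i}^{j-1}\frac{s_l+s_{l+1}}2<s_j\big(\|p_{j+1}-p_i\|^2-1\big),\qquad0\le i<j<T.
\end{equation}
Then there are a polytope $C\subset\reals^n$ in the ball of radius $2$, a point $x^0\in C$, and a convex $\mathcal C^\infty$ function $F$ with $\|\nabla F\|\le2s_T$, such that the first $T$ iterations of ConGradU are uniquely determined and satisfy
$$
\gamma_j=s_j/(2\rho^2),\qquad\|y^j\|\le2s_j.
$$
\end{proposition}
\begin{proof}
Put $h=1/(2\rho^2)$ and $x^j=(p_j/\rho,\,-h\|p_j\|^2)$, and let $C$ be the convex hull of $x^0,\ldots,x^T$. For $j<T$, put $y^j=s_j(p_{j+1}/\rho,\,1)$. Expanding the inner product gives
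$$
\langle x^{j+1}-x^i,y^j\rangle=hs_j\|p_{j+1}-p_i\|^2.
$$
So $x^{j+1}$ is the only maximizer of $\langle\cdot,y^j\rangle$ over $C$, and $\langle x^{j+1}-x^j,y^j\rangle=hs_j$.

Let $V_0=0$ and $V_{j+1}=V_j+h(s_j+s_{j+1})/2$, and define $\ell_j(x)=V_j+\langle x-x^j,y^j\rangle$ for $j<T$. Then
$$
\ell_j(x^i)=V_j-hs_j\big(\|p_{j+1}-p_i\|^2-1\big).
$$
For $i<j$, this is less than $V_i$ by (\ref{eq:weights}). For $i>j$, it is at most $V_j+hs_j<V_{j+1}\le V_i$. Hence $G=\max_j\ell_j$ coincides with $\ell_i$ near $x^i$, for each $i<T$. Let $F$ be the convolution of $G$ with a smooth probability density supported in a sufficiently small ball about the origin. Then $F$ is smooth and convex, $\|\nabla F\|\le2s_T$, and $\nabla F(x^i)=y^i$ for $i<T$.
\end{proof}

\section{Sharp Rates for ConGradU}\label{s:rates}
\subsection{Definable Problems}
For definable data, the dimension disappears from the exponent in Theorem \ref{thm:quasi}(a).

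\begin{theorem}\label{thm:tame}
For every definable family of problems $(F_a,C_a)$ with $C_a$ nonempty and compact, there is a constant $\kappa$ with the following property. For every $a$ and every selection $F_a'$ satisfying (\ref{eq:Q}), every run of ConGradU satisfies
$$
\sum_{j\ge0}\sqrt{\delta_j}\le\kappa.
$$
Consequently, $N(\eps)\le M(\eps)\le\kappa/\sqrt\eps$ and
$$
\min_{0\le j<T}\gamma_j\le\frac{\kappa^2LR}{T^2}\qquad\forall T\ge1.
$$
For each fixed run with $\{y^j\}$ bounded, this minimum is $o(1/T^2)$.
\end{theorem}
\begin{proof}
Include $R$ in the parameter $a$, and let $W_a$ be the set $W$ of the corresponding problem. Define
$$
Z_a(t)=\{\theta:\ (x,\theta)\in W_a\mbox{ and }F_a(x)\le t\mbox{ for some }x\},\qquad f_a(t,z)=\min\{2,\,{\rm dist}(z,Z_a(t))\}.
$$
By (O1), the family $f_a$ is definable, and it satisfies the hypotheses of Proposition \ref{prop:tame}.

Consider a run with $\gamma_0,\ldots,\gamma_{T-1}>0$. The values $s_j=F_a(x^j)$, $0\le j\le T$, increase strictly. For $j<T$ we have $\theta^j\in Z_a(s_{j+1})$, so $f_a(s_{j+1},\theta^j)=0$. Lemma \ref{lem:sep}(ii) and $\delta_j\le2$ give $f_a(s_j,\theta^j)\ge\sqrt{\delta_j}$. Proposition \ref{prop:tame}, with $z_j=\theta^j$, now yields $\sum_{j<T}\sqrt{\delta_j}\le\kappa$.

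The stated consequences follow from $\gamma_j\le LR\delta_j$. For the last one, note that $\sum_{T/2\le j<T}\sqrt{\delta_j}\to0$.
\end{proof}

\subsection{Arbitrary Convex Problems}
We now return to the exact hypotheses of \cite{LT}. Define
$$
\omega_2(\eps)=\frac1{\sqrt\eps},\qquad\omega_3(\eps)=\frac1{\eps\log^2(1/\eps)},\qquad\omega_n(\eps)=\frac1\eps\quad(n\ge4).
$$

\begin{theorem}\label{thm:convex}
There is an absolute constant $K$ such that, in the convex model with $n\ge2$, every run of ConGradU satisfies $N(\eps)\le K\omega_n(\eps)$ for $0<\eps\le1/2$.
\end{theorem}
\begin{proof}
The case $n=2$ is contained in Theorem \ref{thm:quasi}(a), and the case $n\ge4$ is (\ref{eq:classical}). Let $n=3$ and $N=N(\eps)$. Since $\omega_3$ is bounded away from zero, we may assume $N\ge30$.

The sphere $S^2$ is covered by the six caps $\{\theta:\pm\theta_i\ge1/\sqrt3\}$. One of them, say $\{\theta_3\ge1/\sqrt3\}$, contains at least $N/6$ of the points $\theta^j$ with $\gamma_j\ge\eps LR$. List these in their original order as $\eta^0,\eta^1,\ldots$. Lemma \ref{lem:sep}(iii) gives $\|\eta^i-\eta^j\|^2\ge\eps|i-j|$.

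For two points $\theta=(u,\theta_3)$ and $\theta'=(u',\theta_3')$ of the cap, we have $\|u\|,\|u'\|\le\sqrt{2/3}$, and so
$$
|\theta_3-\theta_3'|=\frac{\big|\,\|u\|^2-\|u'\|^2\big|}{\theta_3+\theta_3'}\le\sqrt2\,\|u-u'\|.
$$
Thus $\|\theta-\theta'\|^2\le3\|u-u'\|^2$. Deleting the third coordinate of each $\eta^i$ and multiplying by $\rho=\sqrt{3/\eps}$ therefore gives planar points of norm at most $\rho$ that satisfy (\ref{eq:spread}).

Let $m\ge1$ be the largest integer with $4^m+1\le N/6$, so that $N\le30\cdot4^m$. Proposition \ref{prop:plane} gives $m^24^m\le3\cdot512^2/\eps$, whence $N\log^2N=O(1/\eps)$. Either $N\le\eps^{-1/2}$ or $\log N\ge\frac12\log(1/\eps)$, and in both cases $N=O(\omega_3(\eps))$.
\end{proof}

\begin{remark}\rm
If all $y^j$ lie in a subspace of dimension $r\ge2$, then $r$ can replace $n$ in Theorems \ref{thm:quasi}(a) and \ref{thm:convex}. To see this, construct the points $\theta^j$ after projecting $C$ onto that subspace. The inner products in (\ref{eq:key}) do not change.
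\end{remark}

\subsection{Lower Bounds}
The following examples are smooth and involve no ties. Their large gaps occur consecutively from the start, so they also bound from below the time needed to meet the stopping test.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. There is $c_n>0$ such that, for all sufficiently small $\eps$, each class below contains a problem in $\reals^n$ with a run whose first $T$ iterations are uniquely determined by $x^0$ and satisfy $\gamma_j\ge\eps LR$:\\
(a) quasiconvex $\mathcal C^\infty$ objectives, with $T\ge c_n\eps^{-(n-1)/2}$;\\
(b) convex $\mathcal C^\infty$ objectives that are $L$-Lipschitz on $\reals^n$, with $T\ge c_n\omega_n(\eps)$;\\
(c) the semialgebraic family (\ref{eq:spca}), for any fixed $2\le k\le n$, with $T\ge c_n\eps^{-1/2}$.
\end{theorem}
\begin{proof}
(a) Traverse the grid $\{0,\ldots,m-1\}^{n-1}$ row by row, moving between neighbors and visiting each point once. Dilate this path by $2$ and list its integer points as $p_0,\ldots,p_T$. Then $T=2(m^{n-1}-1)$, and we may take $\rho=2m\sqrt n$. Two listed points at distance $1$ are a vertex and the midpoint of an incident edge, so they are consecutive. Hence $\|p_{j+1}-p_i\|^2\ge2$ for $i<j$.

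With $s_j=4^j$, the left-hand side of (\ref{eq:weights}) is less than $\frac56\,4^j$, so Proposition \ref{prop:run} applies. Replace $C$ by the finite set $\{x^0,\ldots,x^T\}$, which leaves the first $T$ iterations unchanged. The values $F(x^j)$ increase strictly, so there is a smooth $\chi:\reals\to\reals$ with $\chi'>0$ and $\chi'(F(x^j))=1/s_j$ for $j\le T$. The function $\chi\circ F$ is quasiconvex and generates the same iterates. Its gradient has norm at most $2$ on $C$. With $L=R=2$, its first $T$ gaps equal $LR/(8\rho^2)$. Take $m=\lfloor(32n\eps)^{-1/2}\rfloor$.

(b) Let $p_0,\ldots,p_T$ be a path with unit steps and $\|p_j\|\le\rho$ that satisfies (\ref{eq:spread}), and put $s_j=1+j/T$. The left-hand side of (\ref{eq:weights}) is less than $s_j(j-i)$, and the right-hand side is at least $s_j(j-i)$. Proposition \ref{prop:run} gives a problem with $L=4$, $R=2$ and $\gamma_j\ge LR/(16\rho^2)$ for $j<T$.

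It remains to fit a long path into the ball of radius $\rho=1/(4\sqrt\eps)$ in $\reals^{n-1}$. For $n=2$, take $p_j=j$ and $T=\lfloor\rho\rfloor$. For $n=3$, use Proposition \ref{prop:path} with $d=2$ and the largest $m$ such that $c\,m2^m\le\rho$. Then $T\ge4^m$, and $4^m$ has order $\rho^2/\log^2\rho$. For $n\ge4$, use $d=3$ and the largest $m$ such that $c\,8^{m/2}\le\rho$, padding with zero coordinates. Then $T\ge8^m$, and $8^m$ has order $\rho^2$.

(c) Let $T=\lfloor(50\eps)^{-1/2}\rfloor$, $\tau=1/(2T)$ and $A={\rm diag}(1,1-\tau,0,\ldots,0)$, so that $L=2$ and $R=1$. Start at $(1,1,0,\ldots,0)/\sqrt2$. Then $x=x^j$ is the normalization of $(1,(1-\tau)^j,0,\ldots,0)$. For $j<T$ we have $(1-\tau)^j\ge1/2$, hence $x_1^2x_2^2\ge4/25$, and
$$
\gamma_j=2(\|Ax\|-x^TAx)\ge\|Ax\|^2-(x^TAx)^2=\tau^2x_1^2x_2^2\ge\frac{LR}{50T^2}\ge\eps LR.
$$
\end{proof}

\section{Rates for Sparse PCA}\label{s:pca}
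In \cite[Section 5]{LT}, ConGradU is applied to the following formulations. Here $A$ is an $n\times n$ positive semidefinite matrix, $b_1,\ldots,b_n\in\reals^m$ are the columns of the data matrix, and $s,p>0$.
\begin{itemize}
\item The constrained problems: maximize $x^TAx$ over the set in (\ref{eq:spca}), or over $\{\|x\|\le1,\ \|x\|_1\le\sqrt k\}$.
\item The penalized problems of \cite{JNRS}: maximize $\sum_i(\langle b_i,z\rangle^2-s)_+$ or $\sum_i(|\langle b_i,z\rangle|-s)_+^2$ over the unit ball of $\reals^m$.
\item The lifted penalized problems: maximize $x^TAx-s\sum_i\varphi_p(w_i)$ over $\{\|x\|\le1,\ |x_i|\le w_i\le1\}$, where $\varphi_p(t)$ is one of
$$
t,\qquad\frac2\pi\arctan\frac tp,\qquad\frac{\log(1+t/p)}{\log(1+1/p)},\qquad\frac t{t+p},\qquad1-e^{-t/p}.
$$
\end{itemize}
All these objectives satisfy (\ref{eq:subgrad}). With the data and $k,s,p$ as parameters, each formulation is a definable family in $\reals_{\rm an,exp}$. Theorem \ref{thm:tame} therefore gives the following.

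\begin{corollary}
There is a constant $\kappa$, depending only on $m$ and $n$, such that every run of ConGradU on any of these formulations satisfies $\min_{j<T}\gamma_j\le\kappa^2LR/T^2$ for all $T\ge1$.
\end{corollary}

The corollary allows $A$ to be singular and its eigenvalues to be arbitrarily close. It also covers the nonsmooth objective $\sum_i(\langle b_i,z\rangle^2-s)_+$. For problem (\ref{eq:spca}), a direct argument supplies an explicit constant in the iteration count.

\begin{proposition}\label{prop:pca}
Let $\lambda=\lambda_{\max}(A)>0$, $L=2\lambda$ and $R=1$. Every run of ConGradU on (\ref{eq:spca}) satisfies $N(\eps)\le14k\binom nk/\sqrt\eps$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be the set of eigenvalues of the $k\times k$ principal submatrices of $A$. It has at most $q=k\binom nk$ elements. For an iteration with $\gamma_j>0$, put $u=x^{j+1}-x^j$ and
$$
\Delta_j=F(x^{j+1})-F(x^j)=\gamma_j+u^TAu\le\lambda.
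$$
Let $S$ be a set of $k$ indices containing the support of $x^{j+1}$. Since $x^{j+1}$ maximizes $\langle Ax^j,\cdot\rangle$ over the unit vectors supported in $S$, we have $(Ax^j)_S=\mu x^{j+1}_S$ for some $\mu$. Thus
$$
\|A_{SS}x_S^{j+1}-\mu x_S^{j+1}\|\le\|Au\|\le\sqrt{\lambda\Delta_j}.
$$
Replacing $\mu$ by the Rayleigh quotient $F(x^{j+1})$ does not increase the left-hand side. So $F(x^{j+1})$ is within $\sqrt{\lambda\Delta_j}$ of $\Lambda$, and every point of $[F(x^j),F(x^{j+1})]$ is within $2\sqrt{\lambda\Delta_j}$ of $\Lambda$.

These intervals do not overlap. Those with $\Delta_j\le\eta$ therefore have total length at most $4q\sqrt{\lambda\eta}$, and at most $8q\sqrt{\lambda/\eta}$ indices satisfy $\eta/2\le\Delta_j\le\eta$. Every index counted by $N(\eps)$ has $\Delta_j\ge2\lambda\eps$. Summing over $\eta=2^{i+2}\lambda\eps$, $i\ge0$, gives $N(\eps)\le4q\,\eps^{-1/2}/(1-2^{-1/2})\le14q/\sqrt\eps$.
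\end{proof}

\section{Concluding Remarks}\label{s:end}
The classical analysis of ConGradU compares each gap with the increase of the objective. By comparing it with a squared distance on a sphere, we have shown that:
\begin{itemize}
\item a $\mathcal C^1$ objective satisfies the convergence theorem on every compact set if and only if it is quasiconvex;
\item on definable problems, the smallest of the first $T$ gaps is $O(1/T^2)$, uniformly over families, and the power method already shows that this exponent is optimal;
\item on general convex problems, the classical order $1/\eps$ is the true worst case exactly when $n\ge4$.
\end{itemize}

These results concern first-order optimality and give no guarantee of global optimality. We have not estimated the constant $\kappa$ of Theorem \ref{thm:tame} in general. It must depend on the family, because the problems in Proposition \ref{prop:run} are semialgebraic before smoothing. For sparse PCA, the bound of Proposition \ref{prop:pca} improves on (\ref{eq:classical}) only when $\eps$ is small in terms of $n$ and $k$. We do not know whether its constant can be replaced by a polynomial in $n$ and $k$.

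\end{document}
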